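# Policy Learning under a Regret Budget: Minimax Trade-offs for Nonparametric Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments spare their participants from poor actions, but the reduced exploration slows the learning of a policy afterwards. We determine how much of this slowdown is unavoidable. Consider a policy class with $L_2$ bracketing entropy of order $\epsilon^{-p}$, and an experiment of $T$ rounds whose average regret must be of order $1/\gamma$. For $p<2$, the minimax excess risk is $(\gamma^{p/2}/T)^{1/2}$ if the learned policy must belong to the class, and $T^{-1/2}+(\gamma/T)^{2/(2+p)}$ if it need not. Both improve on the rate $(\gamma/T)^{1/2}$ known for importance weighted empirical risk minimization. The term $(\gamma/T)^{2/(2+p)}$ was previously obtained under correct specification and a hard margin, and here it requires neither. For $p>2$, both rates are $(\gamma/T)^{1/p}$. Our upper and lower bounds agree up to constants over the whole range of feasible budgets, and we obtain the corresponding results for supremum-norm entropy. The main device is an amplified logging policy that is either cheap to run or reveals a policy at least as good as every member of the class.

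## 1 Introduction

An adaptive experiment serves two groups: its participants, and those who will later be treated by the policy learned from it. Exploring less helps the first group and harms the second. Bibaut et al. (2021) quantified the harm for importance sampling weighted empirical risk minimization (ISWERM). If every action has probability at least $1/\gamma$, then ISWERM learns the best policy in a nonparametric class as though it had $T/\gamma$ observations. This cannot be improved for the worst logging policy with that exploration floor (Zhan et al., 2021). But an experimenter chooses the logging policy, and participants care about their regret, for which the floor is only a proxy. This leaves a basic question open. How well can a policy be learned by the *best* experiment that keeps average regret at $1/\gamma$?

We answer this question under the entropy conditions of that literature, without any model for the outcomes. We first construct logging policies tailored to a set of candidate policies and prove a maximal inequality for them (Section 2). We use it to build experiments with simultaneous guarantees on regret and excess risk (Section 3). We then show that no experiment does better (Section 4). Proofs are in the appendices.

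### 1.1 Setting

There is a set $\mathcal A$ of $K$ actions. A policy $f(a\mid x)$ is a conditional distribution on $\mathcal A$. In round $t\le T$, the experimenter chooses a logging policy $g_t$ using past observations. A context $X_t\sim p_X$ is drawn independently of the past, followed by an action $A_t\sim g_t(\cdot\mid X_t)$ and a cost $Y_t\sim p_Y(\cdot\mid X_t,A_t)$ in $[0,1]$. Both $p_X$ and $p_Y$ are unknown. Let $\mu(x,a)$ be the mean cost, and write

$$
\langle\phi\rangle=E\sum_{a}\phi(X,a),\qquad \|\phi\|=\langle\phi^2\rangle^{1/2},\qquad R(f)=\langle f\mu\rangle .
$$

We are given a policy class $\mathcal F$ with a risk minimizer $f_1$. For any policy $f$, let $\Delta(f)=R(f)-R(f_1)$.

An *experiment* is a possibly randomized rule for choosing $g_1,\dots,g_T$ and a final policy $\hat f$. It is *proper* if $\hat f\in\mathcal F$. Logging policies are never restricted. Its average regret and excess risk are

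$$
\mathrm{Reg}=E\Big[\Big(\frac1T\sum_{t=1}^T\Delta(g_t)\Big)_+\Big],\qquad \mathrm{Exc}=E\big[\Delta(\hat f)_+\big].
$$

**Remark 1 (Positive parts).** Policies outside $\mathcal F$ can have $\Delta<0$. As with high-probability guarantees, the positive parts prevent a rare large gain from offsetting a likely loss. They can be dropped from all our upper bounds, and from all our lower bounds in case (B) below with $p<2$. We do not claim this for the other lower bounds.

**Assumption 1 (Entropy).** For some $p\ne2$, one of the following holds for all $\epsilon\in(0,1]$.

- **(B)** $p>0$ and $\log N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|)\le C_{\mathcal F}\,\epsilon^{-p}$. In this case set $\theta=\max(p/2,\,p-1)$.
- **(S)** $p>1$ and $\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)\le C_{\mathcal F}\,\epsilon^{-p}$. In this case set $\theta=p-1$.

Case (B) is the assumption of Bibaut et al. (2021). Case (S) is that of Bibaut et al. (2020), and it implies (B) with the same $p$. In both cases, $\theta<1$ exactly when $p<2$.

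The notation $\lesssim$ hides constants that depend only on $K$ and the parameters of our assumptions. The experimenter knows these parameters. We take the usual measurability conditions for suprema and selections for granted.

### 1.2 The Trade-off between Regret and Excess Risk

Let $\gamma_T=T^{1/(2+\theta)}$. We show that the smallest achievable average regret is of order $1/\gamma_T$. For each $\gamma\in[1,\gamma_T]$, the minimax excess risk subject to $\mathrm{Reg}\lesssim1/\gamma$ is of order

$$
r_{\rm prop}=\begin{cases}(\gamma^\theta/T)^{1/2},&p<2,\\ (\gamma/T)^{1/p},&p>2,\end{cases}
\qquad\qquad
r_{\rm imp}=T^{-1/2}+(\gamma/T)^{1/(1+\theta)},
$$

for proper and unrestricted experiments, respectively. The worst case is over environments and classes satisfying Assumption 1.

In particular, for $p<2$, an experiment with average regret $T^{-(1-\theta)/2}$ can learn at the rate $T^{-1/2}$ of a fully randomized trial. A proper experiment can guarantee that rate only by accepting average regret bounded away from zero.

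**Example 1 (Monotone policies).** With two actions, policies that are monotone in a scalar context satisfy (B) with $p=1$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). At average regret $T^{-1/3}$, the known guarantee for ISWERM with $\epsilon$-greedy logging is $T^{-1/3}$. Ours are $T^{-5/12}$ for a proper experiment and $T^{-4/9}$ for an unrestricted one. Average regret $T^{-1/4}$ suffices for the unrestricted rate $T^{-1/2}$.

### 1.3 Related Literature

**Learning from adaptive data.** Bibaut et al. (2021) and Zhan et al. (2021) take the logging policies as given and express rates through the exploration floor. For $p>2$, our upper bound is an application of the former work. Our contribution in that range is to show that no design improves on it.

**Nonparametric contextual bandits.** Eliminating policies while logging with a low-variance mixture of the survivors is due to Dudík et al. (2011). Bibaut et al. (2020) extend this to supremum-norm entropy. Up to logarithms, their cumulative regret is $T^{1/2}$ for $p<1$ and $T^{1-1/(2p)}$ for $p>1$. The exponents $(p+2)/(p+4)$ for $p<2$ and $p/(p+1)$ for $p>2$ appear in upper bounds of Foster and Krishnamurthy (2018) for surrogate losses under sequential entropy. Girard et al. (2025) obtain faster regret under an error bound condition. These works concern regret alone, which is the endpoint $\gamma=\gamma_T$ of our trade-off.

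**Competing objectives.** The tension between cumulative and simple regret goes back to Bubeck et al. (2011). For contextual bandits, Li et al. (2022) show that instance-optimal identification conflicts with minimax regret. Krishnamurthy et al. (2023) trade instance-dependent simple regret against cumulative regret, by factors of up to $\sqrt K$. Simchi-Levi and Wang (2023) trade regret against the estimation of treatment effects. The trade-off here is between two worst-case rates for the same policy class, and it changes the exponent of $T$.

**Lower bounds and improper learning.** Our hard instances combine the random-sign policies of Marinov and Zimmert (2021) with the many-alternatives argument of Lattimore (2015). For algorithms that see the context before deciding to explore, the testing bound of Marinov and Zimmert loses a factor of $T$ per exploratory round. Lemma 5 avoids this loss. That relaxing properness can replace a margin condition has a precedent in classification with abstention (Bousquet and Zhivotovskiy, 2021), through a different mechanism.

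## 2 A Maximal Inequality for Amplified Designs

Throughout this section $p<2$. Fix a nonempty set of candidates $\mathcal E\subseteq\mathcal F$, a floor $\rho=2^{-J}$ with $J\ge0$ an integer, and a factor $\lambda\ge1$. We build a logging policy from $2n$ independent contexts.

**Mixing finitely many policies.** The following multiplicative weights routine computes a design in the style of Dudík et al. (2011). Its inputs are a finite set of policies $\mathcal N$, a cap $v\in(0,1]$, and contexts $X_1,\dots,X_n$. Start with $q_1$ uniform on $\mathcal N$, and set

$$
m_i=\sum_{f\in\mathcal N}q_i(f)f,\qquad
\Gamma_i(f)=\sum_a\frac{f(a\mid X_i)\wedge v}{m_i(a\mid X_i)+\rho},\qquad
q_{i+1}(f)\propto q_i(f)\Big(1+\frac{\rho\,\Gamma_i(f)}{Kv}\Big).
$$

The output is $\mathrm{Mix}(\mathcal N,v)=n^{-1}\sum_{i\le n} m_i$.

**The base design.** In case (B), let $\|\cdot\|_n$ be the empirical version of $\|\cdot\|$ on the first $n$ contexts. Let $\mathcal N$ be a maximal subset of $\mathcal E$ with pairwise $\|\cdot\|_n$-distances greater than $2\sqrt\rho$. Compute $\bar m=\mathrm{Mix}(\mathcal N,1)$ on the other $n$ contexts.

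In case (S), for $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\mathcal E$ with pairwise supremum distances greater than $2^{-j}$. Put $\mathcal N_{-1}=\emptyset$. Let

$$
\bar m_j=\mathrm{Mix}(\mathcal N_{j-1}\cup\mathcal N_j,\,2^{-j}),\qquad \bar m=\sum_{j=0}^Jw_j\bar m_j,
$$

where the weights $w_j\propto2^{j\theta/2}$ sum to one.

In both cases the base design is $m=(\bar m+\rho/K)/(1+\rho)$. Since $\bar m$ is a mixture of candidates,

$$
m\ge\frac{\bar m+\rho}{2K},\qquad \Delta(m)\le\sup_{f\in\mathcal E}\Delta(f)+\rho. \tag{1}
$$

**Amplification.** We now scale up the small probabilities in $m$. Define

$$
g(a\mid x)=\frac{\lambda m(a\mid x)\wedge1}{\sum_{a'}\big(\lambda m(a'\mid x)\wedge1\big)},\qquad h=\frac{2\lambda m-g}{2\lambda-1}. \tag{2}
$$

**Lemma 1 (A costly amplification reveals a better policy).** *We have $(\lambda m\wedge1)/K\le g\le\lambda m$. Moreover, $h$ is a policy and*

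$$
R(h)=R(m)-\frac{R(g)-R(m)}{2\lambda-1}.
$$

*Proof.* The denominator defining $g$ lies in $[1,K]$, which gives the bounds. Hence $h\ge0$, and $h$ sums to one over actions. The identity follows from linearity of $R$. ∎

**The maximal inequality.** Collect $n$ further observations under $g$, and let

$$
\hat R(\phi)=\frac1n\sum_{i=1}^n\frac{\phi(X_i,A_i)\,Y_i}{g(A_i\mid X_i)},\qquad M_n(\phi)=\hat R(\phi)-\langle\phi\mu\rangle .
$$

**Theorem 1.** *Suppose Assumption 1 holds with $p<2$, and that $\|f-f'\|\lesssim r$ on $\mathcal E$ for some $r\in(0,1]$. There is a constant $C_1$ such that, if $z\ge1$ and $n\ge C_1z\rho^{-1-\theta}$, then with probability at least $1-e^{-z}$,*

$$
\sup_{f,f'\in\mathcal E}|M_n(f-f')|\lesssim
\sqrt{\frac{z\,r^{2-p}}{n}}+\frac{z\,r^{-p}}{n}
+\sqrt{\frac{z\,\rho^{-\theta}}{\lambda n}}+\frac{z\,\rho^{-1-\theta}}{\lambda n}.
$$

**Remark 2 (The two gains).** A floor $\rho$ alone inflates the variance by $\rho^{-1}$. The base design lowers this to $\rho^{-\theta}$, because the floor is then needed only at fine scales. Amplification divides it by $\lambda$.

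Suppose all candidates are within $s<1/\gamma$ of optimal, and take $\rho=s$ and $\lambda=1/(\gamma s)$. The third term is then of order $s$ when $s\asymp(\gamma/n)^{1/(1+\theta)}$. The difficulty is that, under misspecification, $g$ may cost much more than $\lambda s=1/\gamma$. But in that event, Lemma 1 supplies a policy $h$ with $\Delta(h)\le0$, and no further exploration is needed.

## 3 Applications to Guarantees for Policy Learning

**Theorem 2 (Model-agnostic rates).** *Suppose Assumption 1 holds, and let $1\le\gamma\le\gamma_T$.*

*(a) There is a proper experiment with $\mathrm{Reg}\lesssim1/\gamma$ and $\mathrm{Exc}\lesssim r_{\rm prop}$.*

*(b) There is an experiment with $\mathrm{Reg}\lesssim1/\gamma$ and $\mathrm{Exc}\lesssim r_{\rm imp}$.*

Under correct specification, a proper experiment attains the rate in (b), and a margin improves its first term.

**Assumption 2 (Correct specification and margin).** The policy $f_1$ minimizes $R$ over all policies. For some $\alpha\in[0,1]$, we have $\|f-f_1\|^2\lesssim\Delta(f)^\alpha$ on $\mathcal F$.

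The second condition is automatic for $\alpha=0$. A margin condition with exponent $\nu$ gives $\alpha=\nu/(1+\nu)$; see Tsybakov (2004) and the proof of Lemma 3 in Bibaut et al. (2021). Put $\kappa=2-\alpha+\alpha p/2$.

**Theorem 3 (Well-specified rates).** *Suppose Assumptions 1 and 2 hold with $p<2$, and let $1\le\gamma\le\gamma_T$. There is a proper experiment with*

$$
\mathrm{Reg}\lesssim1/\gamma,\qquad \mathrm{Exc}\lesssim T^{-1/\kappa}+(\gamma/T)^{1/(1+\theta)}.
$$

**The experiments for $p<2$.** Round $\gamma$ down to a power of two. For Theorem 2, set $\alpha=0$, so that $\kappa=2$. There are stages $k=0,\dots,\bar k-1$, with

$$
s_k=2^{-k},\qquad\delta_k=\max(s_k,1/\gamma),\qquad z_k=2(\bar k-k).
$$

The *plain* version, used for Theorem 2(a), takes $(\rho_k,\lambda_k)=(\delta_k,1)$. The *amplified* version, used for Theorems 2(b) and 3, takes $(\rho_k,\lambda_k)=(s_k,\delta_k/s_k)$. For a large constant $C_2$, let

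$$
n_k=\Big\lceil C_2z_k\Big(s_k^{-\kappa}+\frac{\rho_k^{-\theta}}{\lambda_ks_k^2}\Big)\Big\rceil .
$$

Let $\bar k\ge0$ be the largest integer for which $4\sum_{k<\bar k}n_k\le T$. Starting from $\mathcal F_0=\mathcal F$, stage $k$ has four steps.

1. Play any member of $\mathcal F_k$ for $2n_k$ rounds. From these contexts, build $m^{(k)},g^{(k)},h^{(k)}$ as in Section 2, with $(\mathcal E,\rho,\lambda)=(\mathcal F_k,\rho_k,\lambda_k)$.
2. Play $n_k$ pairs of rounds, each with one round under $g^{(k)}$ and one under $m^{(k)}$. Let $S_i$ be the total cost under $g^{(k)}$ minus the total cost under $m^{(k)}$ in the first $i$ pairs.
3. If $\lambda_k>1$, *halt* as soon as $S_i>5\delta_kn_k$, and play $m^{(k)}$ in all remaining rounds. Output $h^{(k)}$ for Theorem 2(b), or any member of $\mathcal F_k$ for Theorem 3.
4. If there was no halt, compute $\hat R$ from the rounds under $g^{(k)}$ and set
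$$\mathcal F_{k+1}=\Big\{f\in\mathcal F_k:\hat R(f)\le\inf_{\mathcal F_k}\hat R+s_k/4\Big\}.$$

After the last stage, output any member of $\mathcal F_{\bar k}$ and play it in the remaining rounds.

**Remark 3 (Comparison to Bibaut et al., 2021).** In case (B) with $p<2$, their Theorems 5 and 6 give $(\gamma/T)^{1/2}$ in general and $(\gamma/T)^{1/\kappa}$ under a margin condition. Their fastest rate, $(\gamma/T)^{2/(2+p)}$, needs correct specification and $\alpha=1$. In Theorems 2(b) and 3, the budget enters only through this fastest rate. The margin affects only the term that would be present without any budget.

## 4 Lower Bounds

**Theorem 4.** *Fix a case of Assumption 1, its exponent $p$, and $C_0\ge1$. There are constants $c,T_0>0$, a context distribution, and a two-action class $\mathcal F^\infty$ satisfying that case, such that the following hold for $T\ge T_0$ and $1\le\gamma\le\gamma_T$.*

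*(a) For the class $\mathcal F^\infty$, any experiment with $\sup_{p_Y}\mathrm{Reg}\le C_0/\gamma$ has $\sup_{p_Y}\mathrm{Exc}\ge c\,r_{\rm imp}$.*

*(b) For a subclass of $\mathcal F^\infty$ depending on $\gamma$, any proper experiment with $\sup_{p_Y}\mathrm{Reg}\le C_0/\gamma$ has $\sup_{p_Y}\mathrm{Exc}\ge c\,r_{\rm prop}$. This remains true if the output may be a mixture of members of the subclass.*

*(c) For the class $\mathcal F^\infty$, every experiment has $\sup_{p_Y}\mathrm{Reg}\ge c/\gamma_T$.*

These bounds hold even when $p_X$ is known. Together with Theorem 2, they establish the trade-off stated in Section 1.2.

**Remark 4 (Margins do not reduce the cost of the budget).** In case (B) with $p<2$, the environments that produce part (c) and the term $(\gamma/T)^{2/(2+p)}$ in part (a) satisfy Assumption 2 with $\alpha=1$. The second term of Theorem 3 is therefore sharp in that case for every $\alpha$. Likewise, a Donsker class can force cumulative regret $T^{(p+2)/(p+4)}$ despite correct specification and a hard margin.

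## 5 Conclusions and Future Work

We determined the minimax cost of a regret budget for nonparametric policy learning. Beyond the Donsker range, $\epsilon$-greedy logging with ISWERM is optimal at every feasible budget. Within it, tailored designs give polynomially better guarantees, and allowing the final policy to leave the class gives a further polynomial gain.

Several questions remain. The lower bounds concern the worst class of a given entropy, and particular classes may admit better trade-offs. We have not treated $p=2$, tracked the dependence on $K$, or adapted to unknown $p$. Our designs use nets and need not be computationally efficient.

---

## A Proof of the maximal inequality

### A.1 Preliminary lemmas

**Lemma 2.** *Let $\bar m=\mathrm{Mix}(\mathcal N,v)$ be computed on contexts independent of $\mathcal N$. With probability at least $1-e^{-z}$, every $f\in\mathcal N$ satisfies*

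$$
\Big\langle\frac{f\wedge v}{\bar m+\rho}\Big\rangle\le2K+\frac{2Kv\,(2\log|\mathcal N|+z)}{\rho n}.
$$

*Proof.* Let $b=Kv/\rho$, so that $0\le\Gamma_i(f)\le b$. Let $\Pi(f)=\prod_i(1+\Gamma_i(f)/b)$. Since $\sum_fq_i(f)\Gamma_i(f)\le K$, the update rule gives

$$
\frac1{|\mathcal N|}\sum_f\Pi(f)=\prod_i\Big(1+\frac1b\sum_fq_i(f)\Gamma_i(f)\Big)\le e^{nK/b}.
$$

The conditional mean of $\Gamma_i(f)$ given the earlier contexts is $V_i(f)=\langle(f\wedge v)/(m_i+\rho)\rangle$. As $1/(1+y)\le1-y/2$ on $[0,1]$, successive conditioning shows that $\exp(\sum_iV_i(f)/2b)/\Pi(f)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$, all $f\in\mathcal N$ satisfy

$$
\frac1{2b}\sum_iV_i(f)\le\log\Pi(f)+\log|\mathcal N|+z\le\frac{nK}b+2\log|\mathcal N|+z.
$$

Convexity of $y\mapsto1/(y+\rho)$ completes the proof. ∎

**Lemma 3.** *In case (B), suppose $n\ge Cz\rho^{-1-\theta}$ with $z\ge1$ and $C$ large. With probability at least $1-e^{-z}$, we have $\log|\mathcal N|\lesssim\rho^{-\theta}$, and each $f\in\mathcal E$ has some $\pi f\in\mathcal N$ with $\|f-\pi f\|\le11\sqrt\rho$.*

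*Proof.* Cover $\mathcal F$ by $N$ brackets $[l_i,u_i]$ of width at most $\sqrt\rho$ and values in $[0,1]$, where $\log N\lesssim\rho^{-\theta}$. Let $\psi$ range over the functions $u_i-l_i$ and $l_i-l_j$. Since $\sum_a\psi^2\in[0,K]$, Bernstein's inequality and a union bound give, with the stated probability,

$$
\|\psi\|_n^2\le2\|\psi\|^2+\rho,\qquad\|\psi\|^2\le2\|\psi\|_n^2+\rho\qquad\text{for all such }\psi.
$$

Each bracket then has empirical width at most $\sqrt{3\rho}$, so it contains at most one member of $\mathcal N$. Thus $|\mathcal N|\le N$.

By maximality, each $f\in\mathcal E$ has some $\pi f\in\mathcal N$ with $\|f-\pi f\|_n\le2\sqrt\rho$. The lower ends of their brackets are within $6\sqrt\rho$ in $\|\cdot\|_n$, hence within $9\sqrt\rho$ in $\|\cdot\|$. The triangle inequality gives the claim. ∎

The next lemma is the independent-data form of the bound that an exploration floor provides.

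**Lemma 4.** *Suppose Assumption 1 holds with $p<2$. Fix a logging policy $g$ and a set $W\subseteq\mathcal X\times\mathcal A$ on which $g\ge\beta>0$. Let $\mathcal D\subseteq\mathcal F-\mathcal F$ consist of functions with $\|\phi\|\lesssim r$ and $\|\phi\|_\infty\le v$, where $r\le1$. For $z\ge1$, with probability at least $1-e^{-z}$,*

$$
\sup_{\phi\in\mathcal D}|M_n(\phi1_W)|\lesssim\sqrt{\frac{z\,r^{2-p}}{\beta n}}+\frac{v\,z\,r^{-p}}{\beta n}.
$$

*Proof.* We use two standard facts about a class $\mathcal H$ of functions bounded by $b$, with $L_2(P)$ norms below $\sigma$. Let

$$
\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal H,L_2(P))}\,d\epsilon,\qquad S=\sup_{\psi\in\mathcal H}|(P_n-P)\psi|.
$$

First, $ES\lesssim\mathcal J/\sqrt n+b\mathcal J^2/(\sigma^2n)$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). Second, $S\lesssim ES+\sigma\sqrt{z/n}+bz/n$ with probability at least $1-e^{-z}$ (Bousquet, 2002).

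The map $\phi\mapsto\phi1_W\,y/g$ preserves brackets. It multiplies $L_2$ norms by at most $\beta^{-1/2}$ and supremum norms by at most $\beta^{-1}$. The two facts therefore apply to the image of $\mathcal D$ with $\sigma\asymp r/\sqrt\beta$, $b=v/\beta$ and $\mathcal J\lesssim\sigma r^{-p/2}$. ∎

### A.2 Proof of Theorem 1

**The decomposition.** Let $W=\{(x,a):\lambda m(a\mid x)<1\}$. By Lemma 1 and (1),

$$
g\ge\frac1K\ \text{ off }W,\qquad g\ge\frac{\lambda(\bar m+\rho)}{2K^2}\ \text{ on }W. \tag{3}
$$

All bounds on $M_n$ below are conditional on the contexts used for the design. Lemma 4 on $W^c$, with $\beta=1/K$ and $v=1$, bounds $|M_n((f-f')1_{W^c})|$ by the first two terms of the theorem. It remains to show that

$$
\sup_{f\in\mathcal E}|M_n(f1_W)|\lesssim\eta:=\sqrt{\frac{z\rho^{-\theta}}{\lambda n}}+\frac{z\rho^{-1-\theta}}{\lambda n}.
$$

**Case (B).** Work on the events of Lemmas 2 and 3. The condition on $n$ gives $\langle f/(\bar m+\rho)\rangle\lesssim1$ for $f\in\mathcal N$. By (3), the summands of $\hat R(f1_W)$ then have second moment at most $\langle f1_W/g\rangle\lesssim1/\lambda$, and are bounded by a multiple of $1/(\lambda\rho)$. Since $\log|\mathcal N|\lesssim\rho^{-\theta}$, Bernstein's inequality gives $\max_{f\in\mathcal N}|M_n(f1_W)|\lesssim\eta$.

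For the remainders $f-\pi f$, apply Lemma 4 with $\beta\asymp\lambda\rho$, radius $\sqrt\rho$ and $v=1$. As $\theta=p/2$, the resulting bound is again of order $\eta$.

**Case (S).** Here $\log|\mathcal N_j|\lesssim2^{jp}$ and $\theta=p-1$. Apply Lemma 2 at level $j$ with confidence parameter $z+j$. Its last term is at most a multiple of $z2^{j\theta}/(\rho n)\lesssim1$. Hence, simultaneously for all $j\le J$,

$$
\Big\langle\frac{f\wedge2^{-j}}{\bar m_j+\rho}\Big\rangle\lesssim1\qquad\text{for }f\in\mathcal N_{j-1}\cup\mathcal N_j. \tag{4}
$$

Let $\pi_jf\in\mathcal N_j$ be within $2^{-j}$ of $f$, and let $\pi_{-1}f=0$. The link $\phi_j=\pi_jf-\pi_{j-1}f$ satisfies $|\phi_j|\le3\cdot2^{-j}$ and $|\phi_j|\le\max(\pi_jf,\pi_{j-1}f)$. Therefore

$$
\phi_j^2\le9\cdot2^{-j}\big(\pi_jf\wedge2^{-j}+\pi_{j-1}f\wedge2^{-j}\big).
$$

Since $\bar m+\rho\ge w_j(\bar m_j+\rho)$, (3) and (4) give

$$
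\langle\phi_j^21_W/g\rangle\lesssim\frac{2^{-j}}{\lambda w_j},\qquad\|\phi_j1_W/g\|_\infty\lesssim\frac{2^{-j}}{\lambda\rho}.
$$

Apply Bernstein's inequality to all links at level $j$, with total failure probability $e^{-z-j}$. This yields

$$
\sup_{f\in\mathcal E}|M_n(\pi_Jf\,1_W)|\lesssim\sum_{j=0}^J\Big(\sqrt{\frac{z2^{j\theta}}{\lambda w_jn}}+\frac{z2^{j\theta}}{\lambda\rho n}\Big)\lesssim\eta.
$$

The last step holds because $w_j\asymp(2^j\rho)^{\theta/2}$, so both sums are geometric and dominated by $j=J$.

For the remainders $f-\pi_Jf$, Lemma 4 with $\beta\asymp\lambda\rho$, radius $\rho$ and $v=\rho$ again gives a bound of order $\eta$.

**Collecting the events.** In either case, the total failure probability is at most a constant times $e^{-z}$. Replacing $z$ by a constant multiple of itself proves the theorem. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorems 2 and 3 for $p<2$

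**The final accuracy.** Let $\bar s=s_{\bar k}$, and write $n_k=\lceil C_2z_k\Psi(s_k)\rceil$, where

$$
\Psi(s)=s^{-\kappa}+\begin{cases}s^{-2}\max(s,1/\gamma)^{-\theta}&\text{(plain)},\\ s^{-1-\theta}\max(s,1/\gamma)^{-1}&\text{(amplified)}.\end{cases}
$$

Halving $s$ multiplies $\Psi(s)$ by a factor between $2^{\min(\kappa,1+\theta)}>2$ and $8$. Summing geometric series gives $\sum_kn_k\lesssim\Psi(\bar s)$ and $\sum_kn_ks_k\lesssim\bar s\,\Psi(\bar s)$. The first bound also applies with $\bar k+1$ stages, so maximality of $\bar k$ gives $\Psi(\bar s)\gtrsim T$. Consequently,

$$
\bar s\lesssim T^{-1/\kappa}+\begin{cases}(\gamma^\theta/T)^{1/2}&\text{(plain)},\\(\gamma/T)^{1/(1+\theta)}&\text{(amplified)}.\end{cases} \tag{5}
$$

As $\gamma^{2+\theta}\le T$ and $\kappa\le2$, this implies $\bar s\lesssim1/\gamma$. If $\bar k\ge1$, then also $\Psi(\bar s)\lesssim n_{\bar k-1}\le T$. Hence

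$$
\sum_kn_k\delta_k\le T/\gamma+\sum_kn_ks_k\lesssim T/\gamma. \tag{6}
$$

By (5), it suffices to prove $\mathrm{Exc}\lesssim\bar s$ and $\mathrm{Reg}\lesssim1/\gamma$.

**The candidate sets.** Define all stages on a run that ignores the halting rule. The actual experiment agrees with this run until it halts. Let $D_k=\sup_{f\in\mathcal F_k}\Delta(f)$. Call $k$ *sound* if $f_1\in\mathcal F_k$ and $D_k\le s_k$. The index $0$ is sound.

If $k$ is sound, then $\mathcal F_k$ has diameter at most a multiple of $r=s_k^{\alpha/2}$. Since $s_k\le\rho_k$ and $\lambda_k\rho_k\le1$, we have $n_k\ge C_2z_k\rho_k^{-1-\theta}$. So Theorem 1 applies, conditionally on the earlier stages. Its four terms are at most

$$
\frac{s_k}{\sqrt{C_2}},\qquad\frac{s_k^{2-\alpha}}{C_2},\qquad\frac{s_k}{\sqrt{C_2}},\qquad\frac{s_k^2}{C_2\rho_k}.
$$

For large $C_2$, all risk differences within $\mathcal F_k$ are thus estimated to within $s_k/4$, with probability at least $1-e^{-z_k}$. On that event, $f_1$ survives and every survivor has $\Delta\le s_k/2$. That is, $k+1$ is sound.

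Let

$$
\Xi=\sum_{k<\bar k}s_k\,1\{k\text{ is sound and }k+1\text{ is not}\}.
$$

Since $D_k$ is nonincreasing,

$$
D_k\le s_k+\Xi\ \text{ for all }k\le\bar k,\qquad E\,\Xi\le\sum_{k<\bar k}s_ke^{-z_k}\le\bar s\sum_{i\ge1}(2e^{-2})^i\le\bar s. \tag{7}
$$

**False halts.** Let $c_k=R(g^{(k)})-R(m^{(k)})$. Call a halt in stage $k$ *true* if $c_k\ge4\delta_k$, and *false* otherwise. Halts occur only in the amplified version, where $\delta_k^2n_k\ge C_2z_ks_k^{-\theta}$.

A false halt requires $\max_{i\le n_k}(S_i-ic_k)>\delta_kn_k$. By Hoeffding's maximal inequality, its probability is at most

$$
\exp(-\delta_k^2n_k/2)\le\exp(-z_ks_k^{-\theta})\lesssim s_ke^{-z_k},
$$

where we used $z_ks_k^{-\theta}\ge z_k+s_k^{-\theta}-1$. By the sum in (7), the probability of any false halt is $\lesssim\bar s$.

**The excess risk.** Since $\Delta\le1$, false halts contribute $\lesssim\bar s$. Without a halt, $\Delta(\hat f)\le\bar s+\Xi$. It remains to consider a true halt in stage $k$, where $c_k\ge4\lambda_ks_k$.

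For Theorem 2(b), Lemma 1, (1) and (7) give

$$
\Delta(h^{(k)})\le\Delta(m^{(k)})-2s_k\le D_k-s_k\le\Xi.
$$

For Theorem 3, correct specification gives $\Delta(f)=\langle f\,(\mu-\min_a\mu(\cdot,a))\rangle$ for every policy $f$. As $g^{(k)}\le\lambda_km^{(k)}$,

$$
4\lambda_ks_k\le c_k\le\Delta(g^{(k)})\le\lambda_k\Delta(m^{(k)})\le\lambda_k(2s_k+\Xi).
$$

Thus $s_k\le\Xi/2$, and $\Delta(\hat f)\le D_k\le2\Xi$.

In every case, $\mathrm{Exc}\lesssim\bar s$.

**The regret.** By (1) and (7), each round of stage $k$ has $\Delta(g_t)\le\Xi+2\delta_k$, plus an additional $(c_k)_+$ if it plays $g^{(k)}$.

If $\lambda_k=1$, then $c_k=0$. Otherwise, let $\tau_k$ be the number of pairs played in stage $k$ under the halting rule. Conditionally on the design, Wald's identity gives

$$
c_kE\tau_k=ES_{\tau_k}\le5\delta_kn_k+1\lesssim\delta_kn_k.
$$

Rounds after a halt have $\Delta(g_t)\le\Xi+2/\gamma$, because $\lambda_k>1$ implies $s_k<1/\gamma$. Rounds after the last stage have $\Delta(g_t)\le\Xi+\bar s$. Summing, and using (6) and (7),

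$$
E\sum_{t\le T}\Delta(g_t)_+\lesssim T\big(E\,\Xi+\bar s+1/\gamma\big)+\sum_kn_k\delta_k\lesssim T/\gamma.\qquad∎
$$

### B.2 Proof of Theorem 2 for $p>2$

Here $\gamma_T=T^{1/(p+1)}$ and $r_{\rm imp}\asymp r_{\rm prop}$. We use Theorem 5 of Bibaut et al. (2021). Under (B) with $p>2$, it states that ISWERM on $n$ rounds with inverse propensities at most $w$ has excess risk

$$
\lesssim(w/n)^{1/p}+\sqrt{wz/n}+wz/n
$$

with probability at least $1-e^{-z}$, for every $z\ge1$.

Run epochs of length $2^k$, $k\ge0$. In epoch $k$, explore uniformly with probability $\epsilon_k=\max(1/\gamma,2^{-k/(p+1)})$. Otherwise follow the ISWERM fit from the previous epoch. Integrating the tail bound, the fit from epoch $k$ has expected excess risk

$$
\lesssim(2^k\epsilon_k)^{-1/p}\le\min\big\{2^{-k/(p+1)},\,(\gamma/2^k)^{1/p}\big\}.
$$

Summing over epochs gives $\mathrm{Reg}\lesssim1/\gamma+T^{-1/(p+1)}\lesssim1/\gamma$. The last complete epoch has length at least $T/4$, so its fit has $\mathrm{Exc}\lesssim(\gamma/T)^{1/p}$. ∎

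## C Proofs of the lower bounds

### C.1 The construction

**Contexts and policies.** Let $\mathcal A=\{0,1\}$, and identify a policy with its probability $f(x)$ of choosing action $1$. The context is $X=(U,Z)$. Here $U$ is uniform on $[0,1)$, and $Z=(Z_{k,j})_{k,j\ge1}$ is an independent array of independent uniform signs.

At level $k\ge1$, let $u=2^{-k}$ and

$$
(G,v)=\begin{cases}(1/u,\ 1)&\text{in case (B) with }p<2,\\(1,\ u)&\text{otherwise},\end{cases}
\qquad d=\frac{20\,u^{-1-\theta}}G,\qquad N=\lceil e^d\rceil .
$$

Note that $d\ge20u^{-\theta}$. Partition $[0,1)$ into equal intervals $I_1,\dots,I_G$, and define

$$
f_{k,i,j}(X)=v\,1\{U\in I_i,\ Z_{k,j}=1\},\qquad i\le G,\ j\le N.
$$

Each of these policies has mean $u/2$. Let $\mathcal F^k$ be the set of level-$k$ policies. Let $\mathcal F^\infty$ consist of all levels together with the constant policies $0$ and $1$.

**Entropy.** In case (B) with $p<2$, every policy at a level $k\ge k_0$ lies in one of the $2^{k_0}$ brackets $[0,1\{U\in I\}]$, with $I$ dyadic of length $2^{-k_0}$. These brackets have width of order $2^{-k_0/2}$. The logarithm of the number of remaining policies is $\lesssim2^{k_0p/2}$. This proves (B).

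In the other cases, all levels $k\ge k_0$ are within $2^{-k_0}$ of $0$ in supremum norm. The logarithm of the number of remaining policies is $\lesssim2^{k_0p}$. This proves (S), and hence also (B).

**Environments.** Action $0$ always costs $1/2$. Action $1$ has a Bernoulli cost with mean $1/2+\xi(X)$, so that $R(f)=1/2+E[f\xi]$. Fix a level $k$ and $\tau\in(0,1/4]$. Define

$$
P_0:\ \xi=\tfrac18,\qquad\qquad P_{ij}:\ \xi=\tfrac18-\tau\,1\{U\in I_i\}\,Z_{k,j}.
$$

We use the same symbols for the laws of the whole experiment. Let $Q$ be the number of rounds in which action $1$ is taken.

### C.2 A testing lemma

**Lemma 5.** *Suppose an experiment ends by naming a set $\mathcal L\subseteq\{1,\dots,N\}$ of size at most $\ell$. Then*

$$
\frac1{GN}\sum_{i,j}P_{ij}(j\in\mathcal L)\le\ell e^{-d/4}+\big(3\tau^2Te^{-d/4}\big)^{1/2}+\frac{10\tau^2E_0Q}{Gd}. \tag{8}
$$

*Proof.* Fix $i$. Let $Q_i$ count the rounds with $A_t=1$ and $U_t\in I_i$. Call the first $n_0=\lfloor d/(10\tau^2)\rfloor$ such rounds *informative*. Let $\tilde P_j$ be the law under which costs follow $P_{ij}$ in informative rounds and $P_0$ in all others. The laws $\tilde P_j$ and $P_{ij}$ agree on $\{Q_i\le n_0\}$. Therefore

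$$
P_{ij}(j\in\mathcal L)\le\tilde P_j(j\in\mathcal L)+\tilde P_j(Q_i>n_0). \tag{9}
$$

*The first term.* Let $\Lambda_{j,t}$ be the likelihood ratio of $\tilde P_j$ to $P_0$ after $t$ rounds. Shifting a Bernoulli mean from $5/8$ by $y$ gives a $\chi^2$ divergence of $64y^2/15\le5y^2$. So $\Lambda_{j,t}^2$, divided by $1+5\tau^2$ once for each informative round so far, is a $P_0$-supermartingale. It follows that $E_0\Lambda_{j,t}^2\le e^{5\tau^2n_0}\le e^{d/2}$, and

$$
\frac1NE_0\max_j\Lambda_{j,t}\le\frac1N\Big(\sum_jE_0\Lambda_{j,t}^2\Big)^{1/2}\le e^{-d/4}. \tag{10}
$$

Hence

$$
\frac1N\sum_j\tilde P_j(j\in\mathcal L)=\frac1NE_0\sum_{j\in\mathcal L}\Lambda_{j,T}\le\ell e^{-d/4}.
$$

*The second term.* Let $\bar P=N^{-1}\sum_j\tilde P_j$, and let $\omega_{j,t}=\Lambda_{j,t}/\sum_{j'}\Lambda_{j',t}$ be the posterior weights. Given the past, the context and action in round $t+1$ have the same law under $\bar P$ and $P_0$. The mean cost differs only in an informative round, and then by $\tau\sum_j\omega_{j,t}Z_{k,j}$ up to sign.

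The signs in this expression belong to the new context and are independent of the past. We may therefore discard the requirement that the round be informative, and bound its expected Kullback–Leibler contribution by

$$
5\tau^2\,\bar E\sum_j\omega_{j,t}^2\le5\tau^2\,\bar E\max_j\omega_{j,t}=\frac{5\tau^2}NE_0\max_j\Lambda_{j,t}\le5\tau^2e^{-d/4}.
$$

The last step is (10). The chain rule, Pinsker's inequality and Markov's inequality now give

$$
\bar P(Q_i>n_0)\le\big(3\tau^2Te^{-d/4}\big)^{1/2}+\frac{10\tau^2E_0Q_i}d .
$$

Average (9) over $j$ and then over $i$, using $\sum_iQ_i=Q$. ∎

### C.3 Proof of Theorem 4

**A bound for a general budget.** We first prove the following for the class $\mathcal F^\infty$, large $T$, and any $B\ge\sqrt T$:

$$
\mathrm{Reg}\le B/T\text{ under }P_0\quad\Longrightarrow\quad\sup_{p_Y}\mathrm{Exc}\gtrsim B^{-1/(1+\theta)}. \tag{11}
$$

Under $P_0$, the policy $0$ is optimal and each use of action $1$ costs an extra $1/8$ on average. Thus $E_0Q\le8B$. Take $\tau=1/4$, and let $k$ be the first level with $u^{-1-\theta}\ge B$. Since $Gd\ge20B$, the last term of (8) is at most $1/4$.

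Under $P_{ij}$, we have $R(f_{k,i,j})=1/2-u/16$. So $\Delta(\hat f)<u/32$ implies

$$
E_X\big[\hat f(X)\,1\{U\in I_i\}Z_{k,j}\big]>u/8. \tag{12}
$$

The functions $1\{U\in I_i\}Z_{k,j}$ are orthogonal with norms at most one. By Bessel's inequality, at most $64/u^2$ pairs $(i,j)$ satisfy (12). Let $\mathcal L$ be the set of their second coordinates.

We have $d\ge20u^{-\theta}$ and $T\le u^{-2-2\theta}$. The first two terms of (8) therefore tend to zero as $T\to\infty$, uniformly in $B$. For large $T$, some $P_{ij}$ thus gives $\Delta(\hat f)\ge u/32$ with probability at least $1/2$. As $u\ge B^{-1/(1+\theta)}/2$, this proves (11).

In case (B) with $p<2$, these environments have $|\xi|\ge1/8$, and their optimal policies $0$ and $f_{k,i,j}$ belong to $\mathcal F^\infty$. Hence $\|f-f_1\|^2\le16\Delta(f)$, as claimed in Remark 4.

**Part (a).** Apply (11) with $B=C_0T/\gamma\ge\sqrt T$. This gives the term $(\gamma/T)^{1/(1+\theta)}$.

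For the term $T^{-1/2}$, take the two environments $\xi\equiv\pm1/(8\sqrt T)$. Their laws have Kullback–Leibler divergence at most $5/16$, hence total variation distance at most $0.4$. Guessing the sign of $\xi$ from whether $E_X\hat f>1/2$ must therefore fail with probability at least $0.3$ under one of them. On failure, $\Delta(\hat f)\ge1/(16\sqrt T)$.

**Part (b).** For $p>2$, this follows from (a). For $p<2$, take the class $\mathcal F^k$, where $k\ge1$ is the first level with $u\le1/\gamma$. Then $u\ge1/(2\gamma)$.

Under $P_0$, every member of $\mathcal F^k$ has risk $1/2+u/16$. The budget gives $E_0Q/8-Tu/16\le C_0T/\gamma$, and so $E_0Q\le18C_0Tu$.

Set $\tau^2=c_1u^{-2-\theta}/T$. Since $\gamma\le\gamma_T$, we have $\tau^2\le8c_1$, so $\tau\le1/4$ for small $c_1$. Under $P_{ij}$, the policy $f_{k,i,j}$ beats every other member of $\mathcal F^k$ by exactly $\tau u/2$.

Write the output as a mixture of members of $\mathcal F^k$. Let $\mathcal L$ contain the index $j$ of each member with weight at least $1/2$, so that $\ell=2$. The right side of (8) is at most

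$$
2e^{-5}+\Big(3c_1\sup_{y\ge1}y^{2+\theta}e^{-5y^\theta}\Big)^{1/2}+9c_1C_0,
$$

which is below $1/2$ for small $c_1$. Thus, under some $P_{ij}$, with probability at least $1/2$,

$$
\Delta(\hat f)\ge\frac{\tau u}4=\frac{\sqrt{c_1}}4\sqrt{\frac{u^{-\theta}}T}\ge\frac{\sqrt{c_1}}4\sqrt{\frac{\gamma^\theta}T}.
$$

**Part (c).** Given any experiment, replace its output by $T^{-1}\sum_tg_t$. By linearity of $R$, we then have $\mathrm{Exc}=\mathrm{Reg}$. Let $\beta=\max(T^{-1/2},\sup_{p_Y}\mathrm{Reg})$. Applying (11) with $B=T\beta$ gives $\beta\gtrsim(T\beta)^{-1/(1+\theta)}$, that is, $\beta\gtrsim1/\gamma_T$. Since $T^{-1/2}=o(1/\gamma_T)$, the claim follows for large $T$. ∎
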